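# A short convergence proof for Delaunay-based derivative-free optimization with nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Alimo, Beyhaghi and Bewley introduced the algorithm Δ-DOGS(Ω) for minimizing a nonconvex function over a box, subject to nonconvex constraints. Their main theorem states that some limit point of the iterates is a global minimizer. It assumes a feasible problem, uniform Lipschitz and Hessian bounds on the functions and their interpolants, globally solved subproblems, and a sufficiently large tuning parameter $K$. We give a short, self-contained proof that, under the same assumptions, *every* limit point is a global minimizer. The original argument depends on a uniform bound for the circumradii of the Delaunay triangulations. Ours needs no control of the shapes of the simplices: it uses the optimality of the search point along one line, and the pigeonhole principle on the faces of the box. The same lemmas give a short analysis of the adaptive $K$ variant.

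**Keywords** Response surface methods · Nonconvex constraints · Global convergence

## 1 Introduction

We are concerned with the problem

$$
\text{minimize } f(x)\quad\text{over}\quad \Omega=\{x\in\Omega_s \mid c_\ell(x)\le 0,\ \ell=1,\dots,m\}, \tag{1}
$$

where $\Omega_s=\{x\in\mathbb R^n\mid a\le x\le b\}$ is a box with $a<b$. The algorithm Δ-DOGS(Ω) of Alimo, Beyhaghi and Bewley [1] interpolates $f$ and the $c_\ell$ at the known datapoints. It lowers each interpolant by $Ke^k(x)$, where $e^k$ is an uncertainty function built from a Delaunay triangulation, and solves the resulting model of (1). The solution $\hat x_k$ may then be projected onto the boundary of the box, giving the next datapoint $x_k$.

The main result of [1], its Theorem 1, states that some limit point of $\{x_k\}$ solves (1) when $K$ is large enough, under feasibility and uniform smoothness assumptions. The proof follows a pattern that goes back to Piyavskii [9] and Shubert [10]. The models are lower bounds, they are exact at the datapoints, and compactness forces datapoints to come close together.

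The difficult step is to deduce that $e^k(\hat x_k)$ is small, since $e^k$ is steep on thin simplices near the boundary. For this, [1] imports a theory of boundary projections from [5]. The projections keep the datapoints "well situated", this bounds the circumradii, and that in turn bounds the Lipschitz constants of the $e^k$. A further imported estimate compares $\hat x_k$ with $x_k$.

We replace this chain by one observation. The *same* function $Ke^k$ is subtracted from the objective and from every constraint. Hence $e^k$ cannot rise steeply as one leaves $\hat x_k$, or all of the models would improve at once. But if $e^k(\hat x_k)$ were large and a datapoint $y$ were close to $\hat x_k$, convexity would force a steep rise along the ray from $y$ beyond $\hat x_k$. This ray stays in the box for a while if $y$ lies on every facet that contains $\hat x_k$. The pigeonhole principle supplies such a $y$, and a short induction accounts for the projections.

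The closest earlier idea is due to Beyhaghi and Bewley [4]; see also [3, Lemmas 3 and 5]. For a grid-based algorithm with bound constraints, they compare the search point with a gridpoint that retains its active bounds, using stationarity and an upper Hessian bound. A grid-based method for nonconvex constraints appears in [2]. We borrow this use of active bounds and show that it applies, without a grid, to the unmodified algorithm of [1]. The residual $T$ and the lower bound (9) below come from [1], and Lemma 1 is the classical lifting to a paraboloid [6]. All of these ingredients are proved here, and no cited result is used in a proof.

Section 2 recalls the algorithm and proves two elementary geometric facts. Section 3 completes the proof of the main theorem. Section 4, which that proof does not need, treats the adaptive $K$ algorithm. Section 5 concludes.

## 2 Optimization algorithm

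### 2.1 Preliminary definitions

Norms are Euclidean, and $w=\min_i(b_i-a_i)$ is the length of the shortest side of the box.

**Definition 1** The *active set* $\mathcal A(x)$ of $x\in\Omega_s$ is the set of facets of $\Omega_s$ that contain $x$. It has at most $n$ elements and takes $3^n$ possible values.

**Definition 2** Let $S\subset\Omega_s$ be a finite set containing the vertices of the box. A *Delaunay triangulation* of $S$ is a triangulation of $\Omega_s$ with vertex set $S$ in which no point of $S$ lies strictly inside the circumsphere of a simplex. For a simplex $\Delta_i$ with circumcenter $z_i$ and circumradius $r_i$, put

$$e_i(x)=r_i^2-\|x-z_i\|^2 .$$

The *uncertainty function* is given by $e(x)=e_i(x)$ for $x\in\Delta_i$.

**Lemma 1** *The function $e$ is well defined, continuous, and zero on $S$. For every $y$, the function $x\mapsto e(x)+\|x-y\|^2$ is convex on $\Omega_s$.*

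*Proof* At the vertices of $\Delta_j$ we have $e_j=0$ and, by the Delaunay condition, $e_i\le0$. Since $e_i-e_j$ is affine, $e_i\le e_j$ throughout $\Delta_j$. Thus $e=\max_i e_i$, and $e(x)+\|x-y\|^2$ is a maximum of affine functions. □

### 2.2 Feasible constraint projections

Fix $r>1$ and put $\gamma=r/(r-1)$.

**Definition 3** A *move* replaces $x\in\Omega_s$ by its orthogonal projection $x'$ onto a facet $H\notin\mathcal A(x)$. It is allowed only if

$$\|x-z\|>r\,\|x-x'\|\qquad\text{for all } z\in S\cap H. \tag{2}$$

A *feasible constraint projection* of $\hat x$ is any point reached from $\hat x$ by finitely many moves, possibly none.

Each step of [1, Algorithm 1] is such a move. We will not need to know in which order that algorithm makes its moves, or when it stops.

For a move onto $H$ and any $z\in S\cap H$, the triangle inequality and (2) give $\|x-z\|\le\|x-z\|/r+\|x'-z\|$, that is,

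$$\|x-z\|\le\gamma\,\|x'-z\|. \tag{3}$$

If $\|x-z\|<w$, then $x$ does not lie on the facet opposite $H$. As the move changes only one coordinate,

$$\|x-z\|<w\quad\Longrightarrow\quad \mathcal A(x)=\mathcal A(x')\setminus\{H\}. \tag{4}$$

The next lemma plays the role of [1, Property 5], but also keeps track of active sets.

**Lemma 2** *Let $x$ be a feasible constraint projection of $\hat x$. If $y\in S$ satisfies $\mathcal A(x)\subseteq\mathcal A(y)$ and $\gamma^n\|x-y\|<w$, then*

$$\mathcal A(\hat x)\subseteq\mathcal A(y)\qquad\text{and}\qquad\|\hat x-y\|\le\gamma^n\|x-y\|.$$

*Proof* List the points visited in reverse order, $u_0=x,\dots,u_q=\hat x$. We claim that

$$\mathcal A(u_j)\subseteq\mathcal A(y),\qquad |\mathcal A(u_j)|\le n-j,\qquad \|u_j-y\|\le\gamma^j\|x-y\|.$$

This holds for $j=0$. Suppose it holds for some $j<q$, and let $H$ be the facet of the move from $u_{j+1}$ to $u_j$. Then $H\in\mathcal A(u_j)$, so $y\in H$ and $j+1\le n$. By (3), $\|u_{j+1}-y\|\le\gamma^{j+1}\|x-y\|<w$. By (4), $\mathcal A(u_{j+1})=\mathcal A(u_j)\setminus\{H\}$. This proves the claim, and the case $j=q$ gives $q\le n$ and the lemma. □

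### 2.3 The constant *K* algorithm

**Algorithm 1** ([1, Algorithm 2]) Fix $K\ge0$ and a finite set $S^0\subset\Omega_s$ containing the vertices of the box. For $k=0,1,2,\dots$:

1. Choose interpolants $p^k$ of $f$ and $g^k_\ell$ of $c_\ell$ on $S^k$. Let $e^k$ be the uncertainty function of a Delaunay triangulation of $S^k$.
2. Let $\hat x_k$ be a global solution of
$$\min_{x\in\Omega_s}\ p^k(x)-Ke^k(x)\quad\text{subject to}\quad g^k_\ell(x)-Ke^k(x)\le0,\quad \ell=1,\dots,m. \tag{5}$$
3. Let $x_k$ be a feasible constraint projection of $\hat x_k$ with respect to $S^k$, and set $S^{k+1}=S^k\cup\{x_k\}$.

As in [1], we analyze an infinite run. An *ω-limit point* of $\{x_k\}$ is the limit of a subsequence.

## 3 Convergence analysis

We use the assumptions of [1], except that the upper Hessian bounds imposed there are not needed.

**Assumption 1** The functions $f$, $c_\ell$, $p^k$ and $g^k_\ell$ have a common Lipschitz constant $L$ on $\Omega_s$, independent of $k$.

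**Assumption 2** These functions are twice differentiable, and there is a $\hat K\ge0$ such that, on $\Omega_s$ and for all $k$ and $\ell$,

$$\nabla^2(p^k-f)+2\hat KI\succeq0,\qquad\nabla^2(g^k_\ell-c_\ell)+2\hat KI\succeq0 .$$

**Assumption 3** The set $\Omega$ is nonempty. We write $x^*$ for a global solution of (1).

For a target value $y_0$, define

$$T=\max\{f-y_0,\,c_1,\dots,c_m\},\qquad G^k=\max\{p^k-y_0,\,g^k_1,\dots,g^k_m\}. \tag{6}$$

Both functions are $L$-Lipschitz, and they agree on $S^k$. In this section $y_0=f(x^*)$, so a point $x\in\Omega_s$ solves (1) exactly when $T(x)\le0$.

**Lemma 3** *If $K\ge\hat K$, then (5) has a solution, and every solution $\hat x_k$ satisfies*

$$G^k(\hat x_k)\le Ke^k(\hat x_k), \tag{7}$$

$$K\,[\,e^k(x)-e^k(\hat x_k)\,]\le L\,\|x-\hat x_k\|\qquad\text{for all }x\in\Omega_s. \tag{8}$$

*Proof* On each simplex, $p^k-f-Ke^k$ is convex by Assumption 2 and vanishes at the vertices, so it is nonpositive. The same holds for the constraints. Hence

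$$p^k-Ke^k\le f,\qquad g^k_\ell-Ke^k\le c_\ell\qquad\text{on }\Omega_s. \tag{9}$$

Thus $x^*$ is feasible for (5), with objective value at most $f(x^*)$. A solution therefore exists by compactness, and it satisfies (7).

If (8) failed at $x$, then by Assumption 1 the objective and every constraint function in (5) would be strictly smaller at $x$ than at $\hat x_k$. This contradicts the optimality of $\hat x_k$. □

**Lemma 4** *Suppose (7) and (8) hold for some $K\ge0$. If $y\in S^k$ satisfies $\mathcal A(\hat x_k)\subseteq\mathcal A(y)$, then*

$$T(y)\le 2L\delta+K\delta^2,\qquad\text{where }\delta=\|\hat x_k-y\|.$$

*Proof* Put $x(t)=y+t(\hat x_k-y)$. Any coordinate of $\hat x_k$ that is at a bound is constant along this line, so $x(t)\in\Omega_s$ for $t>1$ close to $1$. By Lemma 1, $e^k(x(t))+t^2\delta^2$ is convex in $t$ and vanishes at $t=0$. Its value at $t>1$ is therefore at least $t$ times its value at $1$, which rearranges to

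$$e^k(x(t))-e^k(\hat x_k)\ge(t-1)\,[\,e^k(\hat x_k)-t\delta^2\,].$$

Insert this in (8), divide by $t-1$, and let $t\downarrow1$. We obtain $Ke^k(\hat x_k)\le L\delta+K\delta^2$. Then, by (7),

$$T(y)=G^k(y)\le G^k(\hat x_k)+L\delta\le2L\delta+K\delta^2. \qquad\square$$

**Theorem 1** *Under Assumptions 1–3, with $K\ge\hat K$, the sequence $\{x_k\}$ of Algorithm 1 has an ω-limit point, and every ω-limit point is a global solution of (1).*

*Proof* An ω-limit point exists because $\Omega_s$ is compact. Let $\bar x$ be any such point. There are finitely many active sets, so some subsequence converging to $\bar x$ has a constant active set. Let $x_i$ and $x_k$, with $i<k$, be consecutive terms of this subsequence. Then $x_i\in S^k$. As soon as $\gamma^n\|x_k-x_i\|<w$, Lemmas 2–4 with $y=x_i$ give

$$T(x_i)\le2L\gamma^n\|x_k-x_i\|+K\gamma^{2n}\|x_k-x_i\|^2. \tag{10}$$

Passing to the limit gives $T(\bar x)\le0$. □

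**Remark 1** Since $T\ge0$ on $\Omega_s$, Theorem 1 and compactness give $T(x_k)\to0$ along the whole sequence. In particular, the residual of the best datapoint tends to zero, which is the quantity considered in the proof in [1].

**Remark 2** Avoiding the circumradius bound also avoids a difficulty in [1]. In [1, Definition 7], $S$ is *well situated* if, for each $v\in S$ and each facet $H$ not containing $v$, some $z\in S\cap H$ satisfies $\|v-z\|\le r\operatorname{dist}(v,H)$. Property 4 of [1] asserts that such sets have uniformly bounded circumradii. With the definition as printed, this fails for $n=3$ and $r=2$.

To see this, add the points $(0,h,\frac12)$ and $(h,0,\frac12)$, with $0<h\le\frac12$, to the vertices of the unit cube. The set is well situated: each added point serves as $z$ for the other on the facet containing it, and vertices serve in all remaining cases. The segment from $(0,0,0)$ to $(0,0,1)$ is an edge of every triangulation, so $e=\frac14$ at its midpoint. But $e=0$ at distance $h$ from that midpoint. Since $\|\nabla e_i\|\le2r_i$ on $\Delta_i$, some circumradius is at least $1/(8h)$.

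This example concerns only the formulation in [1]. We make no claim about the formulation in [5], or that the algorithm generates these particular sets.

## 4 Adaptive *K* algorithm

Now let $y_0$ in (6) be an arbitrary real number. The adaptive algorithm [1, Algorithm 4] changes only step 2 of Algorithm 1. Each of its iterations is of one of two types:

- (a) The function $G^k$ is nonpositive somewhere in $\Omega_s$, and $\hat x_k$ solves (5) with $K=0$. We put $K^k=0$.
- (b) The point $\hat x_k$ minimizes $G^k/e^k$ over $\Omega_s\setminus S^k$, and the minimum value $K^k$ is positive.

The quotient in (b) is defined because

$$e^k(x)\ge\operatorname{dist}(x,S^k)^2. \tag{11}$$

Indeed, $u\mapsto e^k(u)+\|u-x\|^2$ is affine on a simplex containing $x$, so its value at $x$ is at least its smallest value at a vertex.

**Lemma 5** *Under Assumptions 1 and 2, each iteration of the adaptive algorithm satisfies (7) and (8) with $K=K^k$. Moreover,*

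$$K^k\le\hat K+\frac{\max\{T(x),0\}}{\operatorname{dist}(x,S^k)^2}\qquad\text{for all }x\in\Omega_s\setminus S^k. \tag{12}$$

*Proof* In case (a), $G^k(\hat x_k)\le0$, and all three statements are immediate. In case (b), $K^ke^k\le G^k$ on all of $\Omega_s$ by continuity, with equality at $\hat x_k$. This gives (7), and also (8) because $G^k$ is $L$-Lipschitz. The proof of (9) does not depend on how the datapoints were chosen, so $G^k\le T+\hat Ke^k$. Dividing by $e^k(x)$ and using (11) gives (12). □

The next theorem contains the convergence statements of [1, Remarks 8 and 9]. The link between unattainable targets and dense sampling is familiar from other response surface methods [7, 8].

**Theorem 2** *Under Assumptions 1–3, and for any $y_0$, the sequence $\{x_k\}$ of the adaptive algorithm has an ω-limit point $\bar x\in\Omega$ with $f(\bar x)\le\max\{y_0,f(x^*)\}$.*

*Proof* If the datapoints are dense in $\Omega_s$, then $x^*$ is an ω-limit point. Otherwise some $x\in\Omega_s$ is at a positive distance from $\bigcup_kS^k$, and (12) shows that the $K^k$ are bounded. Lemma 4 does not depend on the value of $y_0$. The proof of Theorem 1 therefore applies, with Lemma 5 in place of Lemma 3 and $\sup_kK^k$ in place of $K$ in (10). It gives $T(\bar x)\le0$ at every ω-limit point. □

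For completeness we also treat the single-iteration estimates of [1, Theorems 2 and 3]. Their statements involve a Lipschitz constant of $e^k$, which need not be uniform in $k$ here.

**Theorem 3** *Under Assumptions 1–3, consider iteration $k$ of the adaptive algorithm. Let $L_e$ be a Lipschitz constant of $e^k$, and put*

$$\eta=\max\{f(x^*)-y_0,0\},\quad \alpha=L+\hat KL_e,\quad \beta=\eta L_eL^2,\quad d=\operatorname{dist}(\hat x_k,S^k).$$

*Then*

$$\tau:=\min_{z\in S^k}\max\{f(z)-y_0-\eta,\ c_1(z),\dots,c_m(z)\}\le\alpha d+(\beta d)^{1/3}. \tag{13}$$

*If $S^k$ is well situated, then also $d\le\rho\operatorname{dist}(x_k,S^k)$, where $\rho=\kappa^n\|b-a\|/w$ and $\kappa=(1+r)\gamma$.*

*Proof* For (13) we may assume $\tau>(\beta d)^{1/3}$. The function minimized in (13) is $L$-Lipschitz and nonpositive at $x^*$, so $0<\tau\le L\operatorname{dist}(x^*,S^k)$. Thus (12) at $x^*$ gives $K^k\le\hat K+\eta L^2/\tau^2$. Let $y\in S^k$ be nearest to $\hat x_k$. By (7) and $e^k(\hat x_k)\le L_ed$,

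$$\tau\le G^k(y)\le Ld+K^kL_ed\le\alpha d+\beta d/\tau^2\le\alpha d+(\beta d)^{1/3}.$$

Now let $S^k$ be well situated. Consider a move from $x$ to $x'\in H$, and let $v\in S^k$ be nearest to $x'$. Some $z\in S^k\cap H$ satisfies $\|v-z\|\le r\|v-x'\|$; if $v\in H$, take $z=v$. By (3), $\|x-z\|\le\kappa\operatorname{dist}(x',S^k)$.

If $\kappa^n\operatorname{dist}(x_k,S^k)<w$, apply this estimate and (4) to the moves in reverse order, as in Lemma 2. Each reversed move removes one active facet and multiplies the distance to $S^k$ by at most $\kappa$. There are thus at most $n$ moves, and $d\le\kappa^n\operatorname{dist}(x_k,S^k)$. Otherwise, $d\le\|b-a\|\le\rho\operatorname{dist}(x_k,S^k)$. □

**Remark 3** For $y_0\le f(x^*)$, the inequality $t^{1/3}\le t^{1/2}+t^{1/4}$ turns (13) into the estimate of [1, Theorem 2]. For $y_0>f(x^*)$ we have $\beta=0$, and we obtain [1, Theorem 3]. In both cases our $\rho$ replaces the value printed in [1, Property 5], which we do not recover. That value is less than $1$ when $r=2$ and $n\ge2$, so the printed property cannot hold for a new point that is accepted without a move.

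## 5 Conclusions

Under Assumptions 1–3 and with $K\ge\hat K$, every limit point of Δ-DOGS(Ω) is a global minimizer. The Delaunay condition enters the proof only through the convexity of $e(x)+\|x-y\|^2$. No invariant of the dataset, circumradius bound, or Lipschitz bound for the uncertainty function is required.

Since Definition 3 allows a projection with no moves, Theorems 1 and 2 also hold when the projection step is omitted. The projections may still be useful in computation, but they are not needed for convergence when the subproblems are solved exactly.
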